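# The Value of Scheduling for Task-oriented Age of Information: Sharp Bounds for Every Pre-Identifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a remote monitoring system, a lightweight classifier screens images, and a scheduler uses its output and the current Task-oriented Age of Information (TAoI) to decide what to transmit. We ask how much the scheduler adds to the classifier. We assume independent and identically distributed images, a fixed transmission time of $T\ge2$ slots, and no cap on the age. We show that every pre-identifier is dominated by a binary one that raises no false alarms and has the same TAoI under its best fixed gate, that is, a rule that looks only at the current score. Two sharp bounds follow. First, in the bufferless system, optimal scheduling saves at most a fraction $\Gamma$ of the best gate's TAoI, where $\Gamma$ is an explicit supremum with $0.0243<\Gamma\le0.025$. Second, unlimited buffering, preemption and knowledge of all future scores together improve on the best gate by at most a factor $2-1/T$. A buffer for one image approaches this factor.

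## I. Introduction

Task-oriented communication judges an update by its use to the receiver. Gan, Wang, Xu and Chen [1] expressed this through the TAoI, an age that drops only when the delivered image contains a target. In their system, a small binary classifier pre-identifies each image. The receiver combines this result with the TAoI and decides whether to spend several slots on a transmission. They compute an age-threshold policy and compare it by simulation with two baselines: sending every image, and sending every flagged image. Later work treats unreliable channels and a simpler single-threshold policy [2], and inference with hybrid language models [3]. These works optimize the scheduler for given parameters. We know of no bound on its benefit over all pre-identifiers.

Related comparisons exist in other models. With random service times, sending without waiting can be far from age-optimal [4]. In networks with single-slot transmissions, stationary age-independent policies are within a factor 2 of the optimal average age [5]. With channel state information, policies that use only the current channel state minimize peak age [6]. The role of feedback under a transmission budget is studied in [7]. For revenue, static control of a reusable resource has universal guarantees [8], [9], and a single threshold earns half of a prophet's reward [10]. None of these results determines the gain in average age when a noisy score controls access to a multi-slot channel.

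In this paper, we ask which pre-identifier makes scheduling most valuable, and how large that value is. We allow arbitrary classifier outputs, including soft scores. The extremal pre-identifier turns out to be the binary one of [1] with no false alarms. The reason is geometric: the operating points of a classifier form a convex set, the curves of constant TAoI bend away from it, and the separating line is itself a classifier. Solving this classifier exactly shows that knowledge of the age saves at most 2.5% over the best gate. For binary pre-identifiers, it saves less than 3% over the better baseline of [1]. In contrast, storing one image can almost halve the TAoI, and buffering, preemption and foresight together cannot do more in the worst case.

Two ideas are borrowed from prophet inequalities: splitting a score at a threshold [10], and spreading a distribution to an extremal one [11]. A factor of about 2 is also familiar for the throughput of a single reusable resource [9]. Here it is proved for average age, with no additive term.

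## II. System Overview

### A. System Model

In each slot $t=0,1,\dots$, the sensor captures an image $X_t$ with label $Y_t\in\{0,1\}$, and the processor outputs $F(X_t)$. The pairs $(Y_t,F(X_t))$ are i.i.d., with $q=\Pr(Y_t=1)\in(0,1)$. The *score* of the image is
$$P_t=\Pr(Y_t=1\mid F(X_t)).$$
We identify a pre-identifier with the law of its score $P$. The binary pre-identifier of [1], with false-alarm probability $p_A$ and miss probability $p_B$, has a two-valued score.

When the transmitter is free, it either discards the current image, which takes one slot, or transmits it, which takes $T\ge2$ slots. Images captured during a transmission are lost. A label is revealed on delivery, and a *success* is the delivery of an image with label 1.

### B. Task-oriented Age of Information

Let $U_t$ be the capture slot of the freshest target image delivered by slot $t$. The TAoI is $\Delta_t=t-U_t$, with $\Delta_0=T$. These are the dynamics of [1] without the artificial cap on the age. The average TAoI of a policy is
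$$J=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\Delta_t .$$

### C. Optimization Problems

We compare the infimum of $J$ over three classes of policies, all of which may randomize.

**1) Gates, with value $J_G$.** A free transmitter sends the current image with probability $\varphi(P_t)$, for a fixed function $\varphi$. No feedback or memory is used.

**2) Schedulers, with value $J^*$.** The decision may use the current score and the whole observed history, including $\Delta_t$. This is the problem of [1].

**3) Enhanced schedulers, with value $J^+$.** All scores, including future ones, are known in advance. Any number of images may be stored, and transmissions may be interrupted and then resumed or restarted. In each slot, the channel serves at most one image that has already been captured. An image is delivered, and its label revealed, after $T$ slots of service.

Clearly $J^+\le J^*\le J_G$.

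## III. Extremal Pre-Identifiers and Sharp Bounds

### A. Gates and Certifying Pre-Identifiers

For a gate, put
$$a=\mathbb E\varphi(P),\qquad s=\mathbb E[P\varphi(P)],\qquad \ell=1+(T-1)a,\qquad \mu=\ell/s.$$

**Lemma 1.** *A gate with $s>0$ has mean time $\mu$ between successes, and average TAoI*
$$J(a,s)=\mu+\frac T2-\frac{T}{2\ell}\ \ge\ \frac{3T-1}{2}.\tag{1}$$

*Proof:* See Appendix A.

For $h,\theta\in(0,1)$, the *certifying pre-identifier* $Z(h,\theta)$ has score 1 with probability $h$, and score $\theta$ otherwise. It is binary, with $p_A=0$ and $q=h+(1-h)\theta$.

The two baselines of [1] are gate I, which sends only certified images, and gate A, which always sends. We write $J_I$ and $J_A$ for their average TAoI. Their mean times between successes are
$$m=T-1+1/h,\qquad M=T/q .$$
When $\delta=m-M>0$, define $x>0$ and $B$ by
$$x^2=\frac{M(T-1)(m-T)}{2\delta},\qquad B=2x-\frac{x^2}{M}+\frac{T-1}{2}.\tag{2}$$

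**Lemma 2.** *Consider $Z(h,\theta)$ with $\delta>0$. At all points of the line $s=h+\theta(a-h)$ with $\ell,s>0$, the expression in (1) equals*
$$B+(\mu-x)^2/\mu.\tag{3}$$
*Moreover, $J_G\ge B$, with equality if $M\le x\le m$.*

*Proof:* See Appendix A.

Let $\pi_w$ be the policy that follows gate I for $w$ slots after each success and then switches to gate A.

**Lemma 3.** *Consider $Z(h,\theta)$ with $\delta>0$. The average TAoI of $\pi_w$ is $B-\varepsilon_w$, where*
$$\varepsilon_w=\frac{\delta wz-(1-z)(m-x)^2-z(x-M)^2}{m-z\delta},\qquad z=(1-h)^w.\tag{4}$$
*Moreover, $J^*=B-\sup_{w\ge0}\varepsilon_w$.*

*Proof:* See Appendix B.

### B. Structural Analysis

The next theorem shows that these pre-identifiers are the only ones we need to study.

**Theorem 4.** *For every $T\ge2$ and every pre-identifier $P$, there is a certifying pre-identifier $Z=Z(h,\theta)$, possibly with a different prior, such that $\delta>0$, $M\le x\le m$, and*
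$$J_G(Z)=J_G(P)=B,\qquad J^*(Z)\le J^*(P),\qquad J^+(Z)\le J^+(P).$$
*An optimal gate for $P$ sends all images with score above $\theta$ and none with score below $\theta$.*

*Proof:* See Appendix C.

To state the first bound, for $1/2\le u<1$ and $0\le v<1$ put
$$c=\frac{u(1-u)}2,\qquad d=\frac{c}{c+(1-v)^2},\qquad \beta=1+\frac{(1-u)^2}{2}-v^2,$$
$$\Phi(u,v,z)=\frac{udz\ln(1/z)-(1-z)v^2-z(d-v)^2}{1-zd}.$$
Let $\mathcal R$ be the set of pairs $(u,v)$ with $v\le d\le1/2$, and define
$$\Gamma=\sup\{\Phi/\beta:\ (u,v)\in\mathcal R,\ 0<z\le1\}.\tag{5}$$

**Theorem 5.** *For every $T\ge2$ and every pre-identifier,*
$$J_G-J^*\le\min\Big\{\Gamma J_G,\ \frac{T-1}{2e}\Big\},\qquad\text{and}\qquad 0.0243<\Gamma\le0.025 .$$
*The constant $\Gamma$ is the best possible uniformly in $T$, and $(T-1)/(2e)$ is the best possible for each $T$. Both are approached by binary pre-identifiers with $p_A=0$.*

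*Proof:* See Appendices D and E.

A gate extracts a single bit from the score. Thus a well-chosen one-bit pre-identifier without feedback is within 2.5% of every scheduler that has both the soft score and the age. For the binary system of [1], even the randomization in the gate matters little.

**Corollary 6.** *For every $T\ge2$ and every binary pre-identifier with $p_A+p_B<1$, $J^*$ exceeds $0.97$ times the smaller average TAoI of the always-transmit and pre-identification based policies.*

*Proof:* See Appendix F.

These two upper bounds also cover the unreliable channel of [2], after multiplying the score by the probability that an image survives transmission. The next result concerns the reliable channel.

**Theorem 7.** *For every $T\ge2$ and every pre-identifier,*
$$J_G\le\Big(2-\frac1T\Big)J^+ .$$
*For each $T$, there are binary pre-identifiers with $p_A=0$ for which the ratio of $J^*$ to the TAoI of a causal, nonpreemptive policy tends to $2-1/T$. This policy stores one image and uses no feedback.*

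*Proof:* See Appendix G.

## IV. Numerical Results

Table I evaluates the closed forms for two certifying pre-identifiers with $T=100$. The last two columns come from (12) and (11) in Appendix G.

**Table I. Average TAoI**

| $q$ | $h$ | Gate I | Gate A | $J_G$ | $J^*$ | One-image buffer | Lower bound on $J^+$ |
|---|---|---|---|---|---|---|---|
| 0.32 | 0.004 | 363.2 | 362.0 | 361.5 | 352.8 | 261.8 | 195.0 |
| 0.01 | 0.0001 | 10099.5 | 10049.5 | 10049.5 | 10039.4 | 5136.9 | 5074.9 |

The first row is close to the extremal case of Theorem 5. The optimal scheduler waits 229 slots for a certified image and saves 2.42% over the best gate. In the second row, targets are rare. Knowledge of the age saves 0.1%, whereas storing one image improves on the optimal bufferless scheduler by a factor 1.95.

## V. Conclusions

For i.i.d. images and a fixed transmission time, scheduling is most valuable when the pre-identifier is binary and raises no false alarms. Even then, knowledge of the age saves at most 2.5% over a fixed gate. The larger loss in the system of [1] can come from discarding the images captured during a transmission, and its worst case is exactly the factor $2-1/T$. Correlated images and random transmission times are outside the scope of these results.

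## Appendix

### A. Proofs of Lemmas 1 and 2

Under a gate, the times $S$ between successes are i.i.d. and at least $T$. The renewal reward theorem gives
$$J=T+\frac{\mathbb E[S(S-1)]}{2\,\mathbb ES}\ge\frac{3T-1}{2}.\tag{6}$$
Conditioning on the first decision yields $\mathbb ES=\ell/s$ and
$$s\,\mathbb E[S(S-1)]=T(T-1)a+2(\ell-Ts)\mu .$$
Substitution proves Lemma 1.

For Lemma 2, note that $s$ is affine in $\ell$ along the line. Since $\mu$ is not constant on the line, $1/\ell$ is affine in $1/\mu=s/\ell$. At $a=1$ we have $(\ell,\mu)=(T,M)$, and at $a=h$ we have $(\ell,\mu)=(m/(m-T+1),m)$. Interpolating gives
$$\frac{T}{2\ell}=\frac12+x^2\Big(\frac1M-\frac1\mu\Big),$$
which turns (1) into (3).

Every gate lies on or below the line, because $s-\theta a\le\mathbb E(P-\theta)^+=h(1-\theta)$. Since (1) decreases in $s$, we get $J_G\ge B$. Gates that send all certified images lie on the line and realize every $\mu\in[M,m]$. This gives the case of equality. ∎

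### B. Proof of Lemma 3

Charge $\Delta_t-\lambda$ per slot, and let $n=\Delta_t-T$ at a decision epoch. Under gates I and A, the expected charges until the next success are
$$W_I(n)=m(n+J_I-\lambda),\qquad W_A(n)=M(n+J_A-\lambda).$$
Following I for $j$ more slots and then A costs
$$W_j(n)=W_I(n)+(1-h)^j\big[W_A(n+j)-W_I(n+j)\big].$$
This is affine in $n$. Its slope is the mean duration $m-(1-h)^j\delta\in[M,m]$. By (3),
$$W_w(0)=(m-z\delta)(B-\varepsilon_w-\lambda),$$
so $\pi_w$ has average TAoI $B-\varepsilon_w$.

Now take $\lambda=\inf_w(B-\varepsilon_w)$. Since (6) also applies to $\pi_w$, we have $\lambda\ge(3T-1)/2$. Put $W=\inf_jW_j$. Then $W(0)\ge0$, and the range of the slopes gives two facts:

- $Tn\le W(n)\le W_A(n)$.
- $D=W_A-W$ is nonnegative and nonincreasing.

We claim that, for every decision rule, the expected charge of one step plus the expected next value of $W$ is at least $W(n)$. It suffices to show this with the value after a success replaced by 0.

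A transmission is charged $K(n)=T(n-\lambda)+T(3T-1)/2$. Skipping a certified image is worse than sending it, because
$$n+T-\lambda+W(n+1)-K(n)\ge n+2T+(T-1)\lambda-\frac{T(3T-1)}2>0 .$$
Only the rules I and A, and their mixtures, remain. One step of I gives $\inf_jW_{j+1}(n)\ge W(n)$. One step of A gives
$$K(n)+(1-q)W(n+T)=W_A(n)-(1-q)D(n+T)\ge W_A(n)-D(n)=W(n).$$
This proves the claim.

Sum the claim up to the first decision epoch at or after slot $N$. That epoch precedes slot $N+T$, and $W$ grows at most linearly, so every scheduler satisfies
$$\sum_{t<N}\mathbb E\Delta_t\ge\lambda N-O(1+\mathbb E\Delta_N).$$
If its average TAoI is finite, then $\liminf_N\mathbb E\Delta_N/N=0$. Hence $J\ge\lambda$. ∎

### C. Proof of Theorem 4

**The separating line.** The pairs $(a,s)$ realized by gates form a compact convex set $\mathcal C$. Since $J(a,s)\ge1/s$, the minimum $J_G$ is attained at some $(a^*,s^*)$ with $s^*>0$. Put $b=J_G-T/2$, so that $b\ge T-1/2$ by Lemma 1. The inequality $J(a,s)\ge J_G$ is equivalent to
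$$s\le f(\ell),\qquad f(\ell)=\frac{\ell^2}{b\ell+T/2}.$$
For $\ell>0$, differentiation gives $f''>0$, $0<f'<1/b$, and
$$f(\ell)-(\ell-1)f'(\ell)=\frac{(b-T/2)\ell^2+T\ell}{(b\ell+T/2)^2}>0 .$$
Write the tangent to $f$ at the optimal point as $s=\alpha+\theta a$. The formulas above give $\alpha>0$ and $0<\theta<(T-1)/b<1$.

Every segment from $(a^*,s^*)$ to another point of $\mathcal C$ stays on or below the graph of $f$. Differentiating along these segments shows that $\mathcal C$ lies on or below the tangent. Therefore
$$\alpha=\max_{\mathcal C}(s-\theta a)=\mathbb E(P-\theta)^+ .$$
The optimal gate attains this maximum, so it has the stated threshold form.

Put $h=\alpha/(1-\theta)$. Then $0<h<1$, since $q<1$, and the tangent is the line $s=h+\theta(a-h)$. From $s^*\le a^*$ we get $h\le a^*$.

As $f$ is strictly convex with $f(0)=0$, the tangent is negative at $\ell=0$. Hence $\mu$ strictly decreases along it. So $Z(h,\theta)$ has $M<m$, and the value $\mu^*$ at the optimal point lies in $[M,m]$.

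The tangent lies below $f$ on both sides of the point of contact. Along it, the expression (1) thus has a local minimum $J_G(P)$ at $\mu^*$. By Lemma 2, $x=\mu^*$ and $J_G(P)=B=J_G(Z)$.

**The coupling.** Let $V_t$ be independent uniform variables on $[0,1]$, and set
$$Y_t=\mathbf 1\{V_t\le P_t\},\qquad Y_t'=\mathbf 1\{V_t\le\max(P_t,\theta)\},\qquad C_t=\mathbf 1\Big\{V_t\le\frac{(P_t-\theta)^+}{1-\theta}\Big\}.$$
Then $\Pr(C_t=1)=h$, and $C_t=1$ implies $Y_t'=1$. Given $C_t=0$, the label $Y'_t$ is Bernoulli$(\theta)$ and independent of $P_t$. So $(C_t,Y'_t)$ is the output and label of $Z$.

A policy for $Z$ can draw $P_t$ from its conditional law given $C_t$. When $Y'_t$ is revealed, it can generate $Y_t$ by keeping a label 1 with probability $\min(1,P_t/\theta)$. It can therefore run any given policy for $P$, in either the second or the third class. Since $Y_t'\ge Y_t$, its TAoI is no larger in any slot. ∎

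### D. Proof of Theorem 5: The Bounds and Their Sharpness

**Properties of $\mathcal R$.** From $d(1-v)^2=c(1-d)$ and $v\le d$, we get $d(1-d)\le c\le1/8$. Since $d\le1/2$,
$$v\le d<0.147,\qquad d<0.6(1-u),\qquad u\le1-v,\qquad\beta\ge1 .\tag{7}$$
We also use the identity
$$d-v=\frac{(1-d)\big(c-v(1-v)\big)}{1-v}.\tag{8}$$

**Normalization.** Take $Z$ from Theorem 4. Since $x\ge M\ge T$, (2) gives
$$\delta\le\frac{(T-1)(m-T)}{2M}<\frac m2 .$$
Thus $M>m/2$, and the same inequality then gives
$$\delta<T-1.\tag{9}$$

Put $v=1-x/m$, and let $u\in[1/2,1)$ be the larger root of
$$u(1-u)=\frac{(T-1)(m-T)}{m^2}.$$
By (2), $d=\delta/m$, so $(u,v)\in\mathcal R$. The number $u_0=(m-T+1)/m$ satisfies $u_0(1-u_0)>u(1-u)$, so $u_0<u$. That is,
$$1/h<mu,\qquad m(1-u)<T-1 .$$
Since $x^2/M=m((1-v)^2+c)$, we obtain
$$\frac Bm=1-v^2-c+\frac{T-1}{2m}\ge\beta.\tag{10}$$

**Upper bounds.** In (4), we have $w\le h^{-1}\ln(1/z)\le mu\ln(1/z)$. Hence $\varepsilon_w\le m\Phi(u,v,z)$, and (10) gives $\varepsilon_w\le\Gamma B$. Also, $z\ln(1/z)\le1/e$ and (7) give
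$$\Phi\le\frac ue\cdot\frac d{1-d}=\frac{1-u}{2e}\cdot\frac{u^2}{(1-v)^2}\le\frac{1-u}{2e}.$$
So $\varepsilon_w\le(T-1)/(2e)$. Lemma 3 and Theorem 4 now yield both upper bounds.

**Sharpness of $\Gamma$.** Fix $(u,v)\in\mathcal R$ and $z$. Let $T\to\infty$ with
$$m=T/(1-u),\qquad M=(1-d)m,\qquad w=\lfloor mu\ln(1/z)\rfloor .$$
Here $h\to0$ and $q=(1-u)/(1-d)<1$, so these values define a certifying pre-identifier for large $T$. We have
$$x/m\to1-v,\qquad (1-h)^w\to z,\qquad B/m\to\beta,\qquad \varepsilon_w/m\to\Phi .$$
By Lemmas 2 and 3, $1-J^*/J_G\ge\varepsilon_w/B\to\Phi/\beta$.

**Sharpness of $(T-1)/(2e)$.** Fix $T$, and let $h\to0$ with $\delta=(T-1)/2$ and $w=\lfloor1/h\rfloor$. Then $x^2=M(m-T)$, so $m-x$ and $x-M$ stay bounded. Therefore $J_G-J^*\ge\varepsilon_w\to(T-1)/(2e)$. ∎

### E. Proof of Theorem 5: The Value of $\Gamma$

At $(u,v,z)=(0.7,0.067,0.4)$, we have $d=0.10763\ldots$ and $\Phi/\beta=0.02436\ldots$. This gives the lower bound.

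For the upper bound, put $\bar u=1-u$ and $\epsilon=(1+\bar u^2/2)/40$, so that $\beta/40=\epsilon-v^2/40$. The inequality $\Phi\le\beta/40$ is equivalent to
$$udz\ln(1/z)+zd\,(\beta/40+2v-d)\le\epsilon+0.975v^2 .$$
Since $z\ln(1/z)+yz\le e^{y-1}$ for all real $y$, it suffices to prove that
$$L(v):=\frac{ud}{e}\exp\frac{\epsilon+2v-d}{u}\le\epsilon+0.975v^2 .$$

**Removing $v$.** Fix $u$. The function $d$ increases in $v$ from $d_0=c/(1+c)$. By (8), the inequality $v\le d$ persists when $v$ is decreased to 0. On this range,
$$(\ln L)'=\Big(1-\frac du\Big)\frac{2(1-d)}{1-v}+\frac2u\ \le\ \sigma:=2+\frac{2}{u(1+c)} .$$
Thus $L(v)\le\epsilon\rho(u)e^{\sigma v}$, where
$$\rho(u)=\frac{ud_0}{e\,\epsilon}\exp\frac{\epsilon-d_0}{u}.$$
Put $\omega=v\sqrt{0.975/\epsilon}$, which is below 1 by (7), and $\eta=\sigma\sqrt{\epsilon/0.975}$. It remains to show that
$$\rho(u)\le\gamma(u):=\min_{0\le\omega\le1}(1+\omega^2)e^{-\eta\omega}.$$
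Both $\sigma$ and $\epsilon$ decrease in $u$, so $\gamma$ increases. Moreover $\eta<0.944$, and the minimum is attained at $\omega=(1-\sqrt{1-\eta^2})/\eta$. Evaluating these explicit functions gives the following bounds.

| $u$ | 0.5 | 0.6 | 0.65 | 0.68 | 0.7 |
|---|---|---|---|---|---|
| $\rho(u)\le$ | | 0.767 | 0.820 | 0.841 | 0.849 |
| $\gamma(u)\ge$ | 0.769 | 0.825 | 0.843 | 0.852 | 0.857 |

**Between the tabulated points.** We have $(\ln\rho)'=2/u-1/\bar u+R$, where
$$R=\frac{2u-1}{2+u\bar u}+\frac{2\bar u}{2+\bar u^2}+\frac{2+\bar u^2}{(2+u\bar u)^2}-\frac{\bar u}{40u}-\frac{\epsilon}{u^2}.$$
The first two numerators are nonnegative and sum to 1, so these two terms sum to a number in $[4/9,1/2]$. The third term lies in $[0.395,0.5]$. The two subtracted terms total at most $0.1375$. Hence $0.7\le R\le1$.

On $[0.5,0.7]$, we have $2/u-1/\bar u>-0.477$, so $\rho$ increases. Each tabulated bound on $\rho$ is below the bound on $\gamma$ in the preceding column. This proves $\rho\le\gamma$ on that interval.

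On $[0.7,1)$, we have $2/u^2+1/\bar u^2\ge15$, so $(\ln\rho)'\le0.524-15(u-0.7)$. Therefore
$$\rho(u)\le0.849\,e^{0.524^2/30}<0.857\le\gamma(u).$$
∎

### F. Proof of Corollary 6

Let $g$ be the probability that an image is flagged, and let $p$ be the score of a flagged image. The upper boundary of $\mathcal C$ joins $(0,0)$ to $(g,gp)$ to $(1,q)$. On the first segment, the derivative of (1) in $a$ is
$$-\frac1{pa^2}+\frac{T(T-1)}{2\ell^2}<0,$$
because $\ell\ge Ta$. So either a baseline is an optimal gate, in which case Theorem 5 suffices, or the optimum is interior to the second segment.

In the latter case, that segment lies on the tangent of Appendix C, and $h\le g\le a^*$. The pre-identification based policy has $\mu\in[x,m]$, and the always-transmit policy has $\mu=M$. By (3), in the notation of Appendix D, their TAoI exceeds $B$ by at most $mv^2$ and $m(d-v)^2/(1-d)$, respectively.

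If $v\le0.07$, the first excess is at most $0.0049m$. Otherwise, (7) and (8) bound the second by
$$m\,(0.125-0.0651)^2/0.853<0.0049m .$$
By (7) and (10), $m\le B$. The better baseline is thus at most $1.0049J_G$, and $0.975/1.0049>0.97$. ∎

### G. Proof of Theorem 7

**Upper bound.** By Theorem 4, it suffices to treat $Z(h,\theta)$ with $M\le x\le m$. In this part, $q$ denotes its prior.

Fix $n\ge1$ and $t\ge T+n-1$. The event $\Delta_t\ge T+n$ occurs when no target captured in slots $t-T-n+1,\dots,t-T$ is delivered by slot $t$. These $n$ images share $n+T-1$ slots of service, so at most $\lceil n/T\rceil$ of them are delivered.

With probability $(1-h)^n$, none of them is certified. On that event, each delivered one is a target with probability $\theta$, given all scores and all previously revealed labels. Hence
$$\Pr(\Delta_t\ge T+n)\ge(1-h)^n(1-\theta)^{\lceil n/T\rceil}.$$
Put $H=1-(1-h)^T$. Summing over $n$ and letting $t\to\infty$ gives
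$$J^+\ge T+\frac{1-q}{h(1-\theta)+h\theta/H}.$$
Bernoulli's inequality for $(1-h)^{-T}$ gives $h/H\le(1+(T-1)h)/T$. Therefore
$$J^+\ge\frac{T\,(1+(T-1)h)}{q+(T-1)h}.\tag{11}$$

Gates A and I show that $B\le T/q+(T-1)/2$ and $B\le1/h+3(T-1)/2$. By (9), $M>1/h$, that is, $q<Th$. Consequently,
$$\begin{aligned}B\,(q+(T-1)h)&\le2T-1+\tfrac12(T-1)\big(q+3(T-1)h\big)\\&\le(2T-1)\big(1+(T-1)h\big).\end{aligned}$$
Together with (11), this gives $J_G=B\le(2-1/T)J^+$.

**Sharpness.** Consider the following policy for $Z(h,\theta)$. Every $T$ slots, send the newest certified image among the last $T$ captured, or the current image if none is certified. The policy stores one image and uses no feedback.

Its transmissions succeed independently with probability $\zeta=1-(1-h)^T(1-\theta)$. The mean time that a successful image spends in the buffer is $\zeta^{-1}\sum_{i<T}ih(1-h)^i$. Adding this to the always-transmit value $T/\zeta+(T-1)/2$ gives
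$$J_{\rm buf}=\frac{T-1}{2}+\frac{mH}{\zeta}.\tag{12}$$

Fix $T$, and let $h\to0$ with $\delta=(T-1)/2$. Then $\theta/h\to T-1$, $\zeta/h\to2T-1$ and $mH\to T$. Hence $hJ_{\rm buf}\to T/(2T-1)$.

On the other hand, $B\le J_G\le J_A$, and both $hB$ and $hJ_A$ tend to 1. Theorem 5 then gives $hJ^*\to1$. Thus $J^*/J_{\rm buf}\to2-1/T$. ∎
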